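\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{rem}[thm]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\tr}{\operatorname{tr}}

\begin{document}

\title{Low-Rank plus Sparse Decomposition with Neural Networks:\\ Sharp Convergence Rates without a Boundedness Assumption}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies the method of Baes, Herrera, Neufeld, and Ruyssen, which splits an $n$-by-$n$ covariance matrix into a matrix $MM^T$ of rank at most $k$ plus a sparse matrix, by gradient descent on a neural network whose output is $M$. Their theorem gives a gradient of norm $O(N^{-1/2})$ within $N$ iterations, provided that the parameters stay bounded. We remove this hypothesis and improve the rate. For both of their smoothed losses and every initialization, the parameters converge, along a path whose length has an explicit bound that does not involve the depth, the widths, or the activation function. The rate becomes $O(N^{-1})$. For the Huber loss, we show that this exponent is optimal and that the constant has to be exponential in $n$. We also obtain unconditional rates with polynomial constants. With one hidden layer and the usual activation functions this rate is $O(N^{-1/2})$, and its exponent is again optimal.
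\end{abstract}

\section{Introduction}

We prove unconditional convergence rates for the method of Baes, Herrera, Neufeld, and Ruyssen \cite{BHNR}, which writes a covariance matrix $\Sigma$ as $MM^T+S$ with $M\in\R^{n\times k}$ and $S$ sparse. In a portfolio, the first term models a few common factors and the second one the remaining strong dependencies between pairs of assets. The matrix $M$ is the output of a neural network with $m$ hidden layers and parameters $\Theta$. Gradient descent is applied to a smoothed version $\varphi(\Theta)$ of the entrywise $1$-norm of $MM^T-\Sigma$.

The main theorem of \cite{BHNR} assumes that the iterates satisfy
\begin{equation}\label{eq:bounded}
\sup_{j\ge0}\|\Theta_j\|\le D .
\end{equation}
It bounds the Lipschitz constant of $\nabla\varphi$ by $D^{2m+2}$ times a polynomial in the dimensions. Under a sufficient decrease condition, it deduces that $\min_{j\le N}\|\nabla\varphi(\Theta_j)\|=O(N^{-1/2})$. The sublevel sets of $\varphi$ are unbounded, and \eqref{eq:bounded} is only checked numerically in \cite{BHNR}. Both the rate and its polynomial dependence on the dimensions therefore rest on a number $D$ for which no estimate is given.

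Several general results bear on this question. Bounded descent trajectories of analytic or definable functions have finite length \cite{Kurdyka,AMA}. D'Acunto and Kurdyka \cite{DK} bound this length explicitly for the gradient flow of a polynomial in a given ball. The closest qualitative result is due to Josz \cite{Josz}. If a definable function with a locally Lipschitz gradient has bounded gradient flow trajectories, then gradient descent with a small enough constant step converges at the rate $o(N^{-1})$. Neither the step nor the constant is explicit there, and boundedness has to be established separately. This has been done for one-dimensional sigmoid networks \cite{JoszLi} and for robust factorization problems without a network \cite{JoszLi,CLL}. For networks with a fixed input, Buskulic, Fadili, and Qu\'eau \cite{BFQ} control the path by combining a Kurdyka--{\L}ojasiewicz inequality for the loss with a lower bound on the Jacobian near a suitable initialization.

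The closest quantitative result is due to Mu and Klabjan \cite{MK}. Without any boundedness assumption, they reach a gradient of norm $\eta$ in $O(\eta^{-2(m+1)})$ iterations, with a constant that is polynomial in the dimensions. They allow arbitrary data sets and unbounded activation functions. On the other hand, their loss must have a globally Lipschitz gradient with respect to the output, which is not the case here.

In Section~\ref{sec:main}, we state our upper bounds. Theorem~\ref{thm:main} proves \eqref{eq:bounded} with an explicit $D$, and replaces the rate $N^{-1/2}$ by $N^{-1}$. It needs neither small steps nor a definable activation function. Its constant is exponential in the dimension, so we complement it by Theorem~\ref{thm:poly}, whose constants are polynomial. For the logistic function and the hyperbolic tangent, that theorem gives $O(\eta^{-2})$ iterations when $m=1$, and $O(\eta^{-(m+1)})$ up to logarithms in general. This is half the exponent of \cite{MK}.

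In Section~\ref{sec:worst}, we construct positive definite matrices on which the method is slow. For the Huber loss, they show that the exponent in Theorem~\ref{thm:main} is optimal, that an exponential constant is unavoidable there, and that the exponent in Theorem~\ref{thm:poly} is optimal for $m=1$. Lower bounds close to $\eta^{-2}$ are known for specially designed smooth functions \cite{CGT}; ours hold within the decomposition problem itself, already in rank one. The proofs are given in Sections~\ref{sec:proof} and~\ref{sec:lowerproof}.

\section{The parametrized gradient method and its convergence rates}\label{sec:main}

Let $\Sigma$ be a real symmetric $n$-by-$n$ matrix and let $1\le k\le n$. We denote by $h(\Sigma)$ the vector of upper triangular entries of $\Sigma$. The norm $\|\cdot\|$ of a vector, a matrix, or a list of matrices is the Euclidean norm of its entries.

The network has $m\ge1$ hidden layers of sizes $\ell_1,\dots,\ell_m$, the largest being $\ell_{\max}$. Its activation function $\sigma:\R\to[-1,1]$ is of class $C^2$, satisfies $|\sigma'|\le\sigma'_{\max}$ and $|\sigma''|\le\sigma''_{\max}$, and acts entrywise. For $\Theta=(A^{(0)},b^{(0)},\dots,A^{(m)},b^{(m)})$, we set
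\[
z_1:=A^{(0)}h(\Sigma)+b^{(0)},\qquad z_{u+1}:=A^{(u)}\sigma(z_u)+b^{(u)}\quad(1\le u\le m),
\]
and we read $z_{m+1}\in\R^{nk}$ as an $n$-by-$k$ matrix $M(\Theta)$. We call $\sigma$ \emph{standard} if it is one of the three functions listed in \cite{BHNR}, namely $1/(1+e^{-t})$, $\tanh t$, or $\frac2\pi\arctan t$.

The objective function is
\[
\varphi(\Theta):=F(M(\Theta)),\qquad F(M):=\sum_{i,l=1}^n\mu\big([MM^T-\Sigma]_{i,l}\big),
\]
where $\mu$ is one of the two approximations of the absolute value proposed in \cite{BHNR}. For $\varepsilon>0$, these are the \emph{Huber loss} and the \emph{log-cosh loss},
\[
\mu(t)=\begin{cases}\frac{t^2}{2\varepsilon}+\frac\varepsilon2&\text{if }|t|\le\varepsilon,\\ |t|&\text{otherwise,}\end{cases}
\qquad\text{and}\qquad \mu(t)=\varepsilon\ln\big(2\cosh(t/\varepsilon)\big).
\]
In both cases,
\begin{equation}\label{eq:mu}
\mu(t)\ge|t|,\qquad|\mu'|\le1,\qquad\mu'\text{ is Lipschitz with constant }1/\varepsilon .
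\end{equation}
From an arbitrary $\Theta_0$, the method computes $\Theta_{j+1}=\Theta_j-h_j\nabla\varphi(\Theta_j)$ with step-sizes $h_j>0$. We write
\[
M_j:=M(\Theta_j),\qquad G_j:=\|\nabla\varphi(\Theta_j)\|,\qquad\Delta_j:=\varphi(\Theta_j)-\varphi(\Theta_{j+1}).
\]

All our constants are determined before the first iteration. Let
\[
E:=\varphi(\Theta_0),\qquad R:=(1+E+\tr\Sigma)^{1/2},\qquad L_F:=2n(1+R)+4R^2/\varepsilon .
\]
The diagonal terms of $F$ give $F(M)\ge\|M\|^2-\tr\Sigma$. Hence $R\ge1$, and $\|M\|\le R$ whenever $F(M)\le E+1$. With an absolute constant $C_0$ provided by Lemma~\ref{lem:talweg}, we set
\[
B:=(C_0\,n/k)^{nk}\quad\text{for the Huber loss},\qquad B:=2^{C_0n^4}\quad\text{for the log-cosh loss},
\]
\[
\Lambda(c_1,c_2):=B\Big(c_1R+\sqrt{c_2}\,\big(R\sqrt{2L_F}+\sqrt E\big)\Big).
\]
The network enters $\Lambda$ only through the initial loss $E$. For $D\ge1$, we finally define
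\begin{equation}\label{eq:L}
\cL(D):=\mathcal C_mL_FY^2P^2D^{2m-2},\qquad Y^2:=1+\max\{\|h(\Sigma)\|^2,\ell_{\max}\},
\end{equation}
where
\[
P^2:=\|\Theta_0\|^2+2\ell_1+2E+1\quad\text{if $\sigma$ is standard},\qquad P:=D\quad\text{otherwise}.
\]
The constant $\mathcal C_m\ge1$ comes from Lemma~\ref{lem:descent} and depends only on $m$, $\sigma'_{\max}$, and $\sigma''_{\max}$. Let
\[
L_j:=\cL(1+\|\Theta_j\|),\qquad D_*:=1+\|\Theta_0\|+\Lambda(2,2).
\]
We shall refer to three step-size rules.
\begin{itemize}
\item[(A)] \emph{Explicit steps:} $h_j=1/L_j$.
\item[(B)] \emph{Backtracking:} $h_j$ is the largest of $1,\frac12,\frac14,\dots$ for which $\Delta_j\ge h_jG_j^2/2$.
\item[(C)] \emph{Constant steps:} $h_j=h_0\le1/\cL(D_*)$.
\end{itemize}

\begin{thm}\label{thm:main}
For every $\Sigma$, every network as above, and every $\Theta_0$, the following statements hold.
\begin{enumerate}
\item[(i)] If $\Delta_j\ge\kappa G_j^2$ for all $j$ and some $\kappa>0$, then $\sum_jG_j\le\Lambda(1/\kappa,1/\kappa)$. In particular, for every $N\ge0$,
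\begin{equation}\label{eq:rate}
\min_{0\le j\le N}\|\nabla\varphi(\Theta_j)\|\le\frac{\Lambda(1/\kappa,1/\kappa)}{N+1}.
\end{equation}
\item[(ii)] If $h_j\le\bar h$ and $\Delta_j\ge\alpha h_jG_j^2$ for all $j$ and some $\alpha,\bar h>0$, then
\[
\sum_{j\ge0}\|\Theta_{j+1}-\Theta_j\|\le\Lambda(1/\alpha,\bar h/\alpha).
\]
Thus $(\Theta_j)$ converges, and \eqref{eq:bounded} holds with $D=\|\Theta_0\|+\Lambda(1/\alpha,\bar h/\alpha)$.
\item[(iii)] Rules (A), (B), and (C) satisfy the hypothesis of (ii) with $\alpha=\frac12$ and $\bar h=1$. They satisfy the hypothesis of (i) with $\kappa=1/(4\cL(D_*))$ for (A) and (B), and with $\kappa=h_0/2$ for (C). Under each of them, $(\Theta_j)$ converges to a stationary point of $\varphi$.
\end{enumerate}
\end{thm}

The constant $B$ does not appear in our second result.

\begin{thm}\label{thm:poly}
Use rule (A) or (B). For $\eta>0$, let $D_\eta:=1+\|\Theta_0\|+2E/\eta$. Then
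\begin{equation}\label{eq:poly}
N+1\ge\frac{4E\,\cL(D_\eta)}{\eta^2}\quad\Longrightarrow\quad\min_{0\le j\le N}\|\nabla\varphi(\Theta_j)\|\le\eta .
\end{equation}
If $\sigma$ is the logistic function or the hyperbolic tangent, one can replace $D_\eta$ in \eqref{eq:poly} by
\[
\hat D_\eta:=1+\Big(\|\Theta_0\|^2+2E+\frac{4E}\eta\big(R+\sqrt{m\ell_{\max}}\,(1+2\ln D_\eta)\big)\Big)^{1/2}.
\]
\end{thm}

\begin{rem}[Comparison with the theorem of Baes et al.]
The hypothesis of Theorem~\ref{thm:main}(i) is the decrease condition of \cite{BHNR}, where $\kappa$ is written $K/L_m$. That condition alone thus gives the rate $N^{-1}$. If the step-sizes are at most $\bar h$, it also implies the hypothesis of (ii) with $\alpha=\kappa/\bar h$, and hence \eqref{eq:bounded}. We do not use the Lipschitz estimates of \cite{BHNR}.
\end{rem}

\begin{rem}[Polynomial complexity]\label{rem:poly}
For a fixed depth, the number of iterations in Theorem~\ref{thm:poly} is polynomial in $n$, $\ell_{\max}$, $\|\Sigma\|$, $\|\Theta_0\|$, $E$, $1/\varepsilon$, and $1/\eta$. Its order in $\eta$ is $\eta^{-2m-2}$ for a general $\sigma$ and $\eta^{-2m}$ for a standard one. For the logistic function and the hyperbolic tangent it is $\eta^{-m-1}\ln^{m-1}(1/\eta)$. When $m=1$ and $\sigma$ is standard, $\cL$ is a constant, rule (A) has constant steps, and
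\[
\min_{0\le j\le N}\|\nabla\varphi(\Theta_j)\|\le\Big(\frac{4\,\mathcal C_1EL_FY^2P^2}{N+1}\Big)^{1/2}.
\]
\end{rem}

\begin{rem}[Other losses]
The theorem of \cite{BHNR} allows other approximations $\mu$. Theorem~\ref{thm:poly} holds for every $\mu$ that satisfies \eqref{eq:mu}. Theorem~\ref{thm:main} uses the specific form of the two losses, through Lemma~\ref{lem:talweg}.
\end{rem}

\section{Results on worst-case matrices}\label{sec:worst}

\subsection{Lower bounds}

\begin{thm}\label{thm:lower}
Let $k=1$, and let $\mu$ be the Huber loss with a fixed $\varepsilon>0$.
\begin{enumerate}
\item[(a)] For every $\theta\in(0,1)$ there is $c>0$ with the following property. For infinitely many $n$, there are a positive definite $\Sigma$ with entries $O(n)$, a nonempty open set $\cU\subset\R^n$ of vectors with entries $O(1)$, and $\eta\in(0,2^{-cn}]$ such that
\[
\|\nabla\varphi(\Theta_j)\|>\eta\qquad\text{for all }j\le\eta^{-2+\theta}.
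\]
This holds for every network, every $\Theta_0$ with $M(\Theta_0)\in\cU$, and all step-sizes $h_j\le1/L_j$.
\item[(b)] There is $c>0$ with the following property. For infinitely many $n$, there is a positive definite $\Sigma$ such that, for every network and all $\Theta_0$ in a nonempty open set, rule (A) gives
\[
\inf_{j\ge0}\ (j+1)^{1+2^{-cn}}\,\|\nabla\varphi(\Theta_j)\|>0 .
\]
\end{enumerate}
\end{thm}

\begin{rem}[Optimality of the rates]
By (b), there is no $\theta>0$ for which the rate $O(N^{-1-\theta})$ holds for all $\Sigma$, whatever the constant. The exponent in \eqref{eq:rate} is therefore optimal.

Now apply (a) with rule (A), one hidden layer, and a standard $\sigma$, taking $\ell_1$ and $\|\Theta_0\|$ polynomial in $n$. The step-size is then constant, and the decrease condition holds with $1/\kappa=2L_0$, which is polynomial in $n$. With $\theta=\frac12$ and $N=\lfloor\eta^{-3/2}\rfloor$, we get $(N+1)\min_{j\le N}G_j\ge2^{cn/2}$. So $B$ cannot be replaced by $2^{o(n)}$ in \eqref{eq:rate}. This extends to every fixed $k$, because additional columns of $M$ whose output weights and biases vanish initially remain zero. For fixed $k$, our value $\ln B=O(n\ln n)$ is thus optimal up to the factor $\ln n$.

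Letting $\theta$ tend to $0$ in the same example shows that no bound with polynomial constants has an exponent better than $\frac12$. This matches Remark~\ref{rem:poly} for $m=1$.
\end{rem}

\begin{rem}[What remains open]
For $m\ge2$, we do not know whether $O(\eta^{-2})$ iterations suffice with a polynomial constant. We have no lower bound for the log-cosh loss, or on the smallest $D$ in \eqref{eq:bounded}. As in \cite{BHNR}, the results concern stationary points and do not assert global optimality.
\end{rem}

\subsection{Construction of the matrices}\label{subsec:construction}

We embed into $F$ two chains of quadratic equations. The first is a variant of Nesterov's Chebyshev--Rosenbrock function, whose descent paths are exponentially long \cite{Jarre}. The second is the repeated squaring that is classically used to produce large {\L}ojasiewicz exponents; see, e.g., \cite{Kollar}. The difficulty is that every entry of $MM^T$ contributes to $F$. We place most entries in the linear part of the Huber loss, with signs that cancel. Blocks of cancelling signs also appear in the hardness proof of Gillis and Vavasis \cite{GV}.

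Let $\varepsilon=1/40$ and $q\ge1$. We use a vector $\xi=(x_i,u_i,c_i,d_i)_{0\le i\le q}$ of $4(q+1)$ variables, in which $x_i$ is paired with $u_i$ and $c_i$ with $d_i$. The partner of an index $a$ is written $\bar a$. Let $Q$ be a positive semidefinite matrix indexed by these variables, with entries in $4\mathbb Z$ and at most seven nonzero entries per row. Choose $p\equiv2\pmod4$ with $p\ge2+2\max|Q_{a,a'}|$, and let $n:=4(q+1)p$. We write $\one$ for a vector of ones and $\mathbf e:=(1,-1,\dots,1,-1)^T\in\R^p$.

Define a symmetric $n$-by-$n$ matrix $W$ by its $p$-by-$p$ blocks $W^{a,a'}=W^{a',a}$ as follows.
\begin{itemize}
\item If $a'=\bar a$, then $W^{a,a'}:=p^{-1}Q_{a,a'}\one\one^T$.
\item If $a'=a$, or if $a'\ne\bar a$ and $Q_{a,a'}\ne0$, then $W^{a,a'}$ is a symmetric circulant matrix with entries $\pm1$, diagonal $-1$, and row sums $Q_{a,a'}$.
\item In all other cases, $W^{a,a'}:=\mathbf e\mathbf e^T$.
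\end{itemize}
Such circulant matrices exist. Put $-1$ at offset $0$ and $+1$ at offset $p/2$. The other offsets form an even number $p/2-1$ of pairs, so their sum can be any multiple of $4$ of absolute value at most $p-2$.

Finally, we set
\[
\Sigma_{i,l}:=\begin{cases}2n&\text{if }i=l,\\ 1-\varepsilon W_{i,l}&\text{if $(i,l)$ lies in a block }(a,\bar a),\\ 1-2\varepsilon W_{i,l}&\text{otherwise.}\end{cases}
\]
This matrix is strictly diagonally dominant, hence positive definite. The two choices of $Q$ are made in Section~\ref{sec:lowerproof}.

\section{Proof of convergence}\label{sec:proof}

The function $\varphi$ is not coercive, but $F$ is. Since the partial gradient of $\varphi$ with respect to the output bias is $\nabla F$, we have everywhere
\begin{equation}\label{eq:key}
\|\nabla\varphi(\Theta)\|\ge\|\nabla F(M(\Theta))\|.
\end{equation}
This allows us to measure the path of the parameters on the level sets of $F$. Lemma~\ref{lem:talweg} shows that few levels of $F$ carry a small gradient, and Lemma~\ref{lem:sum} turns this into a bound for discrete sequences. Lemmas~\ref{lem:first}, \ref{lem:descent}, and~\ref{lem:growth} then control the smoothness of the network along the iterates. The theorems are proved at the end of the section.

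Let $d:=nk$. For a $C^1$ function $f$ on $\R^d$, we define
\[
s_f(v):=\inf\{\|\nabla f(M)\|:\ \|M\|\le R,\ f(M)=v\},\qquad\inf\emptyset:=\infty .
\]
The next lemma adapts the talweg argument of \cite{DK}. It uses three classical bounds.
\begin{itemize}
\item (Warren \cite{Warren}) A family of $r\ge d$ quadratic polynomials on $\R^d$ has at most $(8er/d)^d$ sign patterns without zeros.
\item (Milnor \cite{Milnor}) The common zero set in $\R^\nu$ of polynomials of degree at most $5$ has at most $5\cdot9^{\nu-1}$ connected components.
\item (Khovanskii \cite{Khovanskii}; see \cite[Section~3]{GabVor}) Let $\tau_1,\dots,\tau_r$ be analytic functions on $\R^\nu$. Assume that each partial derivative of $\tau_i$ is a polynomial of bounded degree in the coordinates and in $\tau_1,\dots,\tau_i$. Then the common zero set of polynomials of bounded degree in the coordinates and in $\tau_1,\dots,\tau_r$ has at most $2^{O(r^2+\nu)}\nu^{r}$ connected components.
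\end{itemize}

\begin{lem}\label{lem:talweg}
If the absolute constant $C_0$ is large enough, then $F$ has at most $B/2$ critical values, and $\int_\R dv/s_F(v)\le BR$.
\end{lem}
\begin{proof}
\textbf{Step 1.} We first reduce to smooth functions, which we call \emph{pieces}. For the log-cosh loss, the only piece is $F$. For the Huber loss, consider the $n(n+1)$ nonzero polynomials $[MM^T-\Sigma]_{i,l}\pm\varepsilon$ with $i\le l$. Each of their sign patterns without zeros defines an open set on which $F$ equals a polynomial of degree at most $4$. These polynomials are the pieces. There are at most $(8e(n+1)/k)^d$ of them, and the closures of the open sets cover $\R^d$.

Since $F$ is $C^1$, every $M$ has a piece $f$ with $f(M)=F(M)$ and $\nabla f(M)=\nabla F(M)$. Hence $1/s_F\le\sum_f1/s_f$, and each critical value of $F$ is a critical value of a piece.

For a piece $f$, let $\psi:=\|\nabla f\|^2$. Given $a\in\R^d$, consider the two systems
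\begin{equation}\label{eq:lagrange}
\lambda\nabla f(M)-\nabla\psi(M)=a\qquad\text{and}\qquad
\begin{cases}\lambda\nabla f(M)+\lambda'M-\nabla\psi(M)=a,\\ \|M\|^2=R^2,\end{cases}
\end{equation}
in the unknowns $(M,\lambda)$ and $(M,\lambda,\lambda')$. Let $B_0$ bound the number of components of $\{\nabla f=0\}$, and also that of the solution set of either system when one coordinate of $M$ is prescribed.

For the Huber loss, Milnor's bound gives $B_0=5\cdot9^{d+1}$. For the log-cosh loss, $\nabla F=2\tau M$ with $\tau_{i,l}:=\tanh([MM^T-\Sigma]_{i,l}/\varepsilon)$. Each partial derivative of $\tau_{i,l}$ is $1-\tau_{i,l}^2$ times a linear function of $M$. Khovanskii's bound, with $r=n(n+1)/2$ and $\nu\le n^2+2$, then gives $B_0=2^{O(n^4)}$.

By Sard's theorem, $f$ is constant on each component of $\{\nabla f=0\}$. So $f$ has at most $B_0$ critical values.

\textbf{Step 2.} We show that $\int dv/s_f\le4dB_0R$. The vector equations in \eqref{eq:lagrange} describe fibers of smooth maps into $\R^d$, defined on the $(d+1)$-dimensional manifolds $\R^d\times\R$ and $\{\|M\|=R\}\times\R^2$. Let $a\neq0$ be a regular value of both maps. The disjoint union $\Gamma$ of the two solution sets is then a one-dimensional manifold. Let $\Gamma'$ be its part where $\|M\|\le R$ and $\nabla f(M)\ne0$.

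Almost every $v$ is a regular value of $f$ and of its restriction to the sphere $\{\|M\|=R\}$. For such a $v$ with $s_f(v)<\infty$, minimize $\psi(M)+\langle a,M\rangle$ over $\{\|M\|\le R,\ f(M)=v\}$. By the Lagrange multiplier rule, the minimizer comes from a point of $\Gamma'$. It satisfies $\|\nabla f(M)\|^2\le s_f(v)^2+2R\|a\|$. Denoting the coordinates of $M$ by $M^1,\dots,M^d$, the one-dimensional area formula gives
\[
\int_\R\frac{dv}{(s_f(v)^2+2R\|a\|)^{1/2}}\le\int_{\Gamma'}\frac{|df|}{\|\nabla f\|}\le\sum_{i=1}^d\int_{\Gamma'}|dM^i|\le\sum_{i=1}^d\int_{-R}^R\#\big(\Gamma\cap\{M^i=t\}\big)\,dt .
\]
For almost every $t$, the set $\Gamma\cap\{M^i=t\}$ is discrete by Sard's theorem, so it has at most $2B_0$ points. The right-hand side is thus at most $4dB_0R$. We let $a$ tend to $0$ through regular values and apply Fatou's lemma.

Both claims of the lemma now hold as soon as $B$ is at least $4dB_0$ times the number of pieces. This is the case for a large absolute $C_0$.
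\end{proof}

We have $\nabla F(M)=2\Omega M$ with $\Omega_{i,l}:=\mu'([MM^T-\Sigma]_{i,l})$ and $\|\Omega\|\le n$. On the ball $\|M\|\le R$, the map $M\mapsto\Omega$ is Lipschitz with constant $2R/\varepsilon$. Therefore, on this ball,
\begin{equation}\label{eq:Fsmooth}
\|\nabla F\|\le2nR,\qquad\nabla F\text{ is Lipschitz with constant }2n+4R^2/\varepsilon\le L_F .
\end{equation}
The following lemma does not require consecutive matrices to be close to each other. This is why the architecture plays no role in $\Lambda$.

\begin{lem}\label{lem:sum}
Let $(M_j)$ be a finite or infinite sequence with $F(M_0)\le E$ and $\Delta_j:=F(M_j)-F(M_{j+1})\ge0$. If the numbers $a_j\ge0$ satisfy
\[
a_j\|\nabla F(M_j)\|\le c_1\Delta_j\qquad\text{and}\qquad a_j^2\le c_2\Delta_j,
\]
then $\sum_ja_j\le\Lambda(c_1,c_2)$.
\end{lem}
\begin{proof}
Only the indices with $\Delta_j>0$ contribute. For these, the intervals $I_j:=[F(M_{j+1}),F(M_j)]$ have disjoint nonempty interiors. By Lemma~\ref{lem:talweg}, at most $B$ of them contain a critical value of $F$. Their total contribution is at most $B\sqrt{c_2E}$.

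Assume now that $I_j$ contains no critical value. Let $X(t)$ solve $\dot X=-\nabla F(X)$ with $X(0)=M_j$. This curve stays in the ball of radius $R$. It passes through every level in $I_j$, because $\|\nabla F\|$ is bounded away from $0$ on the compact set $F^{-1}(I_j)$. By \eqref{eq:Fsmooth}, for almost every $t$,
\[
\frac d{dt}\|\nabla F(X)\|^2\le2L_F\|\nabla F(X)\|^2=-2L_F\frac d{dt}F(X).
\]
Hence $s_F(v)\le\|\nabla F(M_j)\|+\sqrt{2L_F\Delta_j}$ for all $v\in I_j$. The two hypotheses then give $a_js_F(v)\le(c_1+\sqrt{2L_Fc_2})\Delta_j$. We divide by $s_F(v)$ and average over $I_j$ to get
\[
a_j\le\big(c_1+\sqrt{2L_Fc_2}\big)\int_{I_j}\frac{dv}{s_F(v)} .
\]
Summing over $j$ and using Lemma~\ref{lem:talweg} completes the proof.
\end{proof}

We turn to the network. For $1\le u\le m+1$, let $\delta_u:=\partial\varphi/\partial b^{(u-1)}$. With $\odot$ the entrywise product, the chain rule gives, for $1\le u\le m$,
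\begin{equation}\label{eq:backprop}
\delta_{m+1}=\nabla F,\quad\delta_u=\sigma'(z_u)\odot\big(A^{(u)T}\delta_{u+1}\big),\quad\frac{\partial\varphi}{\partial A^{(u)}}=\delta_{u+1}\sigma(z_u)^T,\quad\frac{\partial\varphi}{\partial A^{(0)}}=\delta_1h(\Sigma)^T.
\end{equation}
We call step $j$ \emph{admissible} if $h_j\le1$ and $\Delta_j\ge h_jG_j^2/2$. If the steps $0,\dots,j-1$ are admissible, then
\begin{equation}\label{eq:energy}
\sum_{l<j}\|\Theta_{l+1}-\Theta_l\|^2\le\sum_{l<j}h_lG_l^2\le2E .
\end{equation}

Let $a_i$ be the $i$-th column of $A^{(1)}$. The next lemma shows that $a_i$ can only become large when the corresponding neuron saturates. It rests on a quantity that is conserved by the gradient flow of two-layer networks \cite{Zhao}. A convexity argument turns this conservation law into an inequality for discrete steps.

\begin{lem}\label{lem:first}
Let $\sigma$ be standard, and let the steps $0,\dots,j-1$ be admissible. At every point $\Theta_j-t\nabla\varphi(\Theta_j)$ with $t\ge0$ and $tG_j\le1$, we have
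\[
\sum_{i=1}^{\ell_1}\sigma'(z_{1,i})^2\|a_i\|^2\le P^2 .
\]
\end{lem}
\begin{proof}
For the three standard functions, let respectively
\[
\Psi(z):=z+e^z,\qquad\Psi(z):=\tfrac12\sinh^2z,\qquad\Psi(z):=\int_0^z(1+t^2)\arctan t\,dt .
\]
In each case $\Psi$ is convex, $\Psi'=\sigma/\sigma'$, $\Psi(z)\ge-|z|$, and $0<\sigma'\le1$. Moreover, $2\Psi\sigma'^2\le1$. For the logistic function, this follows from $\Psi\le2e^z$ and $\sigma'\le\min\{\frac14,e^{-|z|}\}$. For the hyperbolic tangent, it reads $\sinh^2z\le\cosh^4z$. For the arctangent, it follows from $\Psi\le\frac\pi2|z|(1+z^2)$.

Fix $i$, and write $z:=z_{1,i}$ and $\lambda:=1+\|h(\Sigma)\|^2$. By \eqref{eq:backprop}, a gradient step of any size $t$ gives
\[
z^+=z-t\lambda\sigma'(z)\langle a_i,\delta_2\rangle,\qquad a_i^+=a_i-t\sigma(z)\delta_2 .
\]
By convexity of $\Psi$,
\[
\|a_i^+\|^2-\|a_i\|^2-\|a_i^+-a_i\|^2=\frac2\lambda\Psi'(z)(z^+-z)\le\frac2\lambda\big(\Psi(z^+)-\Psi(z)\big).
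\]
We sum this over the steps that lead from $\Theta_0$ to the point in the statement. Let a superscript $0$ denote initial values, and let $V_i$ be the sum of the squared norms of the increments of $a_i$. At that point,
\[
\|a_i\|^2\le\|a_i^0\|^2+V_i+\frac2\lambda|z^0|+\frac2\lambda\Psi(z).
\]
If $r_i$ is the initial $i$-th row of $(A^{(0)},b^{(0)})$, then $|z^0|\le\sqrt\lambda\|r_i\|$, so that $2|z^0|/\lambda\le1+\|r_i\|^2$. Multiplying by $\sigma'(z)^2$, we obtain
\[
\sigma'(z)^2\|a_i\|^2\le\|a_i^0\|^2+\|r_i\|^2+V_i+2 .
\]
We conclude by summing over $i$, since $\sum_iV_i\le2E+1$ by \eqref{eq:energy}.
\end{proof}

\begin{lem}\label{lem:descent}
For a suitable $\mathcal C_m$ in \eqref{eq:L}, the following holds. Let the steps $0,\dots,j-1$ be admissible, and let $\Theta(t):=\Theta_j-t\nabla\varphi(\Theta_j)$. Then, for $0\le t\le1/L_j$,
\[
\varphi(\Theta(t))\le\varphi(\Theta_j)-\frac t2G_j^2\qquad\text{and}\qquad\Big\|\frac d{dt}M(\Theta(t))\Big\|\le\sqrt{L_j}\,G_j .
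\]
In particular, step $j$ is admissible whenever $h_j\le1/L_j$.
\end{lem}
\begin{proof}
In this proof, $C$ denotes constants that depend only on $m$, $\sigma'_{\max}$, and $\sigma''_{\max}$. Let $D:=1+\|\Theta_j\|$.

\textbf{Step 1.} Consider a point $\Theta(t)$ with $t\ge0$ and $tG_j\le1$. Its norm is at most $D$, and
\begin{equation}\label{eq:P}
\sum_i\big(\sigma'(z_{1,i})^2+\sigma''(z_{1,i})^2\big)\|a_i\|^2\le CP^2 .
\end{equation}
This is clear when $P=D$. For a standard $\sigma$, it follows from Lemma~\ref{lem:first} and the inequality $|\sigma''|\le2\sigma'$.

Let dots denote derivatives at this point along a straight line of unit speed. Then $\|\dot z_1\|\le Y$ and $\ddot z_1=0$. For $u\geq1$,
\begin{align*}
\dot z_{u+1}&=A^{(u)}\big(\sigma'(z_u)\odot\dot z_u\big)+\dot A^{(u)}\sigma(z_u)+\dot b^{(u)},\\
\ddot z_{u+1}&=A^{(u)}\big(\sigma'(z_u)\odot\ddot z_u+\sigma''(z_u)\odot\dot z_u\odot\dot z_u\big)+2\dot A^{(u)}\big(\sigma'(z_u)\odot\dot z_u\big),
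\end{align*}
where $\|\dot A^{(u)}\sigma(z_u)+\dot b^{(u)}\|\le Y$. For $u=1$, \eqref{eq:P} and the Cauchy--Schwarz inequality give $\|\dot z_2\|\le CYP$ and $\|\ddot z_2\|\le CY^2P$. For $u\ge2$, we use $\|A^{(u)}\|\le D$. Since $Y,P,D\ge1$, induction yields
\[
\|\dot z_u\|\le CYPD^{u-2},\qquad\|\ddot z_u\|\le CY^2P^2D^{2u-4}\qquad(2\le u\le m+1).
\]
We can thus choose $\mathcal C_m\geq1$ so that $\|\dot M\|\le J$ and $\|\ddot M\|\le J^2$, where $J^2:=\mathcal C_mY^2P^2D^{2m-2}$. Note that $L_j=L_FJ^2\ge J^2\ge1$.

\textbf{Step 2.} By Step~1 at $t=0$ and by \eqref{eq:Fsmooth}, $G_j\le2nRJ\le L_j$. So Step~1 applies to all $t\in[0,1/L_j]$, which proves the second inequality.

As long as $\varphi(\Theta(t))\le E+1$, the output stays in the ball of radius $R$. By \eqref{eq:Fsmooth}, the derivative of $t\mapsto\varphi(\Theta(t))$ is then Lipschitz with constant
\[
\big(2n+4R^2/\varepsilon\big)J^2G_j^2+2nRJ^2G_j^2=L_jG_j^2 .
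\]
This derivative equals $-G_j^2$ at $t=0$. Hence the first inequality holds until $t=1/L_j$ or until $\varphi$ reaches $E+1$, and it rules out the latter event.
\end{proof}

The last lemma will show that $\|\Theta_j\|$ grows only like the square root of the length of the path, up to a logarithm.

\begin{lem}\label{lem:growth}
Let $\sigma$ be the logistic function or the hyperbolic tangent. If $\varphi(\Theta)\le E$ and $\|\Theta\|\le D$ with $D\ge1$, then
\[
|\langle\nabla\varphi(\Theta),\Theta\rangle|\le\big(R+\sqrt{m\ell_{\max}}\,(1+2\ln D)\big)\|\nabla\varphi(\Theta)\| .
\]
\end{lem}
\begin{proof}
By \eqref{eq:backprop}, $\langle\nabla\varphi(\Theta),\Theta\rangle=\sum_{u=1}^{m+1}\langle\delta_u,z_u\rangle$. The last term is at most $R\|\delta_{m+1}\|$ in absolute value.

The two activation functions satisfy $\sigma'(z)\le e^{-|z|}$ and $\sigma'(z)\le4e^{-2|z|}$ respectively. In both cases, $|z|\sigma'(z)\le e^{-|z|/2}$. For $u\le m$, we separate the coordinates with $|z_{u,i}|\le2\ln D$ from the others, for which $|z_{u,i}|\sigma'(z_{u,i})\le1/D$. This gives
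\[
|\langle\delta_u,z_u\rangle|\le\sqrt{\ell_{\max}}\Big(2\ln D\,\|\delta_u\|+\frac1D\|A^{(u)T}\delta_{u+1}\|\Big)\le\sqrt{\ell_{\max}}\big(2\ln D\,\|\delta_u\|+\|\delta_{u+1}\|\big).
\]
The claim follows from the Cauchy--Schwarz inequality and $\sum_u\|\delta_u\|^2\le\|\nabla\varphi(\Theta)\|^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For (i), apply Lemma~\ref{lem:sum} with $a_j=G_j$. By \eqref{eq:key}, its hypotheses hold with $c_1=c_2=1/\kappa$.

For (ii), apply it with $a_j=h_jG_j=\|\Theta_{j+1}-\Theta_j\|$. Here $a_j\|\nabla F(M_j)\|\le h_jG_j^2\le\Delta_j/\alpha$ and $a_j^2\le\bar h\Delta_j/\alpha$.

For (iii), assume by induction that the steps $0,\dots,j-1$ are admissible. The argument for (ii), applied to this finite sequence, gives $1+\|\Theta_j\|\le D_*$. Hence $L_j\le\cL(D_*)$. By Lemma~\ref{lem:descent}, step $j$ is admissible under each of the three rules, and $h_j\ge1/(2L_j)$ under (A) and (B). This gives the stated values of $\alpha$, $\bar h$, and $\kappa$. Finally, $(\Theta_j)$ converges by (ii) and $G_j\to0$ by (i), so the limit is stationary.
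\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}]
By Lemma~\ref{lem:descent}, all steps are admissible and $h_j\ge1/(2L_j)$. Assume that $G_j>\eta$ for all $j\le N$. Then \eqref{eq:energy} gives
\[
\sum_{j\le N}h_jG_j\le\frac{2E}\eta\qquad\text{and}\qquad\sum_{j\le N}h_j<\frac{2E}{\eta^2}.
\]
By the first inequality, $1+\|\Theta_j\|\le D_\eta$ for $j\le N$, so that $h_j\ge1/(2\cL(D_\eta))$. The second one then gives $N+1<4E\cL(D_\eta)/\eta^2$, which proves \eqref{eq:poly}.

For the last statement, we sum the identities
\[
\|\Theta_{l+1}\|^2-\|\Theta_l\|^2=h_l^2G_l^2-2h_l\langle\nabla\varphi(\Theta_l),\Theta_l\rangle
\]
over $l<j$. With \eqref{eq:energy} and Lemma~\ref{lem:growth} for $D=D_\eta$, we get $1+\|\Theta_j\|\le\hat D_\eta$ for $j\le N$. We conclude as before.
\end{proof}

\section{Proof of the lower bounds}\label{sec:lowerproof}

Assume that $h_j\le1/L_j$ for all $j$. Join consecutive iterates $\Theta_j$ by segments, and call the image of this polygonal line under $M(\cdot)$ the \emph{output path}. By Lemma~\ref{lem:descent}, its $j$-th arc satisfies
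\begin{equation}\label{eq:arc}
F\le F(M_j)\ \text{ along the arc},\qquad\text{length}\le\sqrt{L_j}\,h_jG_j\le\sqrt{2\Delta_j}.
\end{equation}
The iterates enter the proofs only through \eqref{eq:key}, \eqref{eq:arc}, and, in part (b), a bound $\Delta_j\ge c\|\nabla F(M_j)\|^2$. Replacing $(\Sigma,\varepsilon,M)$ by $(\chi\Sigma,\chi\varepsilon,\sqrt\chi M)$ multiplies $F$ by $\chi$ and $\nabla F$ by $\sqrt\chi$, and it preserves the last two properties. We can therefore assume that $\varepsilon=1/40$.

Let $Q$, $p$, $W$, and $\Sigma$ be as in Subsection~\ref{subsec:construction}. We write the $a$-th block of $M\in\R^n$ as $\xi_a\one+\pi_a$ with $\pi_a\perp\one$, and we let
\[
\cK:=\{M\in\R^n:\ \|M-\one\|_\infty\le1/200\}.
\]

\begin{lem}\label{lem:embed}
There is a constant $F_*$ such that $F=F_*+H(\xi)+Z(\xi,\pi)$ on $\cK$, where
\begin{align*}
H(\xi)&:=p\,\xi^TQ\xi+20p^2\sum_a(\xi_a\xi_{\bar a}-1)^2,\\
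Z(\xi,\pi)&:=\pi^TW\pi+40p\sum_a\xi_{\bar a}^2\|\pi_a\|^2+20\sum_a\|\pi_a\|^2\|\pi_{\bar a}\|^2 .
\end{align*}
Moreover, $\langle\nabla_\pi Z,\pi\rangle\ge2Z\ge4p\|\pi\|^2$ on $\cK$.
\end{lem}
\begin{proof}
On $\cK$, the entries of $X:=MM^T$ are within $\varepsilon/2$ of $1$. In a block $(a,\bar a)$ we have $|W_{i,l}|\le\frac12$, so $|X_{i,l}-\Sigma_{i,l}|\le\varepsilon$ and
\[
\mu(X_{i,l}-\Sigma_{i,l})=20(X_{i,l}-1)^2+W_{i,l}X_{i,l}+\text{constant}.
\]
For all other entries, $W_{i,l}=\pm1$ and $W_{i,l}(X_{i,l}-\Sigma_{i,l})\ge\varepsilon$, so that $\mu(X_{i,l}-\Sigma_{i,l})=W_{i,l}X_{i,l}+\text{constant}$.

Every block of $W$ is symmetric and satisfies $W^{a,a'}\one=Q_{a,a'}\one$. Hence $M^TWM=p\,\xi^TQ\xi+\pi^TW\pi$. The sum of $(X_{i,l}-1)^2$ over the block $(a,\bar a)$ equals
\[
p^2(\xi_a\xi_{\bar a}-1)^2+p\,\xi_{\bar a}^2\|\pi_a\|^2+p\,\xi_a^2\|\pi_{\bar a}\|^2+\|\pi_a\|^2\|\pi_{\bar a}\|^2 .
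\]
This proves the formula for $F$.

The matrix all of whose blocks equal $\mathbf e\mathbf e^T$ is positive semidefinite. The matrix $W$ differs from it in at most nine blocks per block row, by entries of absolute value at most $2$. Hence $\pi^TW\pi\ge-18p\|\pi\|^2$. Since $\xi_a^2\ge\frac12$, we get $Z\ge2p\|\pi\|^2$. Finally, $Z$ is a quadratic form plus a nonnegative quartic form in $\pi$, so $\langle\nabla_\pi Z,\pi\rangle\ge2Z$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The parameters $s,\gamma,\rho,\tau,K,\omega,p$ are chosen in this order. Neither they nor the constants $c,C>0$ depend on $q$ or on the network.

\textbf{Step 1.} We begin with a map of an interval. Fix an integer $s>6/\theta$, and let $\nu:=2^{s-3}$ and $I:=[-\sqrt3,-1]$. The $s$-th iterate of $T_0(y):=y^2-2$ sends $2\cos\vartheta$ to $2\cos(2^s\vartheta)$. The interval $I$ corresponds to one sixth of a half-turn of $\vartheta$, and $2^s/6-1\ge\nu+1$. So there are points $t_0<\dots<t_\nu$ in the interior of $I$ at which $T_0^s$ takes the values $\pm2$ alternately. By continuity, there is a rational $\gamma\in(0,\frac1{10})$ such that
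\begin{equation}\label{eq:shadow}
y_0=t_l,\quad|y_i-T_0(y_{i-1})|\le2\gamma\ \ (1\le i\le s)\quad\Longrightarrow\quad|y_s-T_0^s(t_l)|<\tfrac14 .
\end{equation}

Let $\zeta:=2-\gamma$ and $T(y):=y^2-\zeta$. The positive fixed point $\beta$ of $T$ is larger than $\zeta$. Fix $\rho\in(\zeta,\beta)$, so that $T([-\rho,\rho])\subset(-\rho,\rho)$. The function $w(y):=\sqrt{\beta^2-y^2}$ satisfies $w(T(y))^2=(y^2+\beta-\zeta)\,w(y)^2$. By compactness, there is $\tau\in(0,\gamma)$ such that
\begin{equation}\label{eq:trap}
|y|\le\rho,\quad|y'-T(y)|\le\tau\quad\Longrightarrow\quad|y'|\le\rho,\quad(|y|+\tau)\,w(y)\le w(y').
\end{equation}

\textbf{Step 2.} For large integers $K$ and $\omega$, define $Q$ by
\begin{gather*}
\xi^TQ\xi:=4(x_0-c_0)^2+\omega\sum_{i=1}^q\lambda_i^2+\omega\sum_{i=0}^q(c_i-d_i)^2,\\
\lambda_i:=K(x_i-c_i)-K^2(x_{i-1}+u_{i-1}-2c_i)+\zeta c_i .
\end{gather*}
We take $\omega$ divisible by four times the squared denominator of $\zeta$. Then $Q$ meets the requirements of Subsection~\ref{subsec:construction}. Its entries are bounded independently of $q$, so $p$ can be chosen independently of $q$. Note that $p\ge\omega$. Let
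\[
y_i:=K(x_i-1),\qquad\cT:=\{M\in\cK:\ F(M)-F_*\le4p\,(1.85/K)^2\}.
\]
By Lemma~\ref{lem:embed}, we have on $\cT$
\[
|x_0-c_0|\le\frac{1.85}K,\qquad|\lambda_i|,\ |c_i-d_i|,\ |\xi_a\xi_{\bar a}-1|\le\frac4{K\sqrt\omega},\qquad\|\pi\|\le\frac3K .
\]
Recall that $x+1/x-2=(x-1)^2/x$. For fixed $K$, the quantities
\[
c_i-1,\qquad d_i-1,\qquad u_i-1/x_i,\qquad y_i-y_{i-1}^2/x_{i-1}+\zeta
\]
therefore tend to $0$ as $\omega\to\infty$, uniformly in $i$, $q$, and $M\in\cT$. Moreover, for $x=1+y/K$ and $|y|\le\rho$, we have $y^2/x=y^2+O(1/K)$ and $K(1-x^{-2})=2y+O(1/K)$.

We choose first $K>1200$ large and then $\omega$ large. Then $|y_0|\le1.9<\rho$, and induction on $i$ with \eqref{eq:trap} shows that on $\cT$
\begin{equation}\label{eq:tube}
|y_i|\le\rho,\qquad|y_i-T(y_{i-1})|\le\tau,\qquad|K(1-u_i/x_i)|\le2(|y_i|+\tau).
\end{equation}
We can also ensure that $|c_0-1|\le1/(2K)$ and $|\xi_a-1|\le3/K$ for all $a$. Thus $\|M-\one\|_\infty\le6/K$, and $\cT$ lies in the interior of $\cK$. By \eqref{eq:arc}, an output path that starts in $\cT$ never leaves it.

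Let $\cU$ be the set of interior points of $\cT$ with $y_0<-\sqrt3$. It is not empty. Indeed, take $\pi=0$, $c_i=d_i=1$, $u_i=1/x_i$, $y_0=-1.8$, and $y_i=y_{i-1}^2/x_{i-1}-\zeta$. By \eqref{eq:trap}, $|y_i|\le\rho$ for all $i$. So this point is interior to $\cK$, and $F-F_*=4p(1.8/K)^2$ there.

\textbf{Step 3.} We claim that
\begin{equation}\label{eq:gradlow}
\|\nabla F(M)\|\ge c\,2^{-q}\qquad\text{for all $M\in\cT$ with }y_0\le-1 .
\end{equation}
Define a direction $\dot\xi$ by
\[
\dot c_i=\dot d_i=0,\qquad\dot x_0=1,\qquad\dot u_i=-\frac{u_i}{x_i}\dot x_i,\qquad\dot x_{i+1}=K\Big(1-\frac{u_i}{x_i}\Big)\dot x_i .
\]
In this direction, the derivatives of $\lambda_i$, $c_i-d_i$, and $\xi_a\xi_{\bar a}$ all vanish. Hence $|\langle\nabla H,\dot\xi\rangle|=8p|x_0-c_0|\ge4p/K$. By \eqref{eq:tube} and \eqref{eq:trap},
\[
|\dot x_i|\le\prod_{l<i}2(|y_l|+\tau)\le2^i\,\frac{w(y_i)}{w(y_0)}\le C2^i .
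\]
So $\|\dot\xi\|\le C2^q$ and $\|\nabla H\|\ge c2^{-q}$. On the other hand, Lemma~\ref{lem:embed} gives $\|\pi\|\le\|\nabla F\|/(4p)$ and $\|\nabla_\xi Z\|\le C\|\pi\|^2\le C\|\pi\|$. Therefore
\[
\|\nabla H\|\le\sqrt p\,\|\nabla F\|+\|\nabla_\xi Z\|\le C\|\nabla F\|,
\]
which proves \eqref{eq:gradlow}.

\textbf{Step 4.} Let $q$ be a multiple of $s$, and let $M_0\in\cU$. A \emph{crossing} of $y_i$ is a portion of the output path at whose two ends $y_i$ equals the two endpoints of $I$. During a crossing, $y_i$ visits $t_0,\dots,t_\nu$ in this order or in the reverse order. By \eqref{eq:tube} and \eqref{eq:shadow}, the value of $y_{i+s}$ at these visits is alternately above $1.75$ and below $-1.75$. So every crossing of $y_i$ contains $\nu$ non-overlapping crossings of $y_{i+s}$.

Suppose that $y_0$ reaches $-1$ during the first $N$ steps. This part of the path contains a crossing of $y_0$, hence $\nu^{q/s}$ non-overlapping crossings of $y_q$. Its length is thus at least $c\,2^{q(1-3/s)}$. By \eqref{eq:arc} and the Cauchy--Schwarz inequality, its length is at most $(2N(F(M_0)-F_*))^{1/2}\le C\sqrt N$. We obtain $N\ge c\,2^{q(2-6/s)}$.

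For all smaller indices $j$, \eqref{eq:key} and \eqref{eq:gradlow} give $G_j>\eta$, where $\eta$ is half the right-hand side of \eqref{eq:gradlow}. Since $6/s<\theta$ and $n=4(q+1)p$, the statement follows for all large multiples $q$ of $s$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
\textbf{Step 1.} We now define $Q$ by
\[
\xi^TQ\xi:=4(x_q-c_q)^2+4\sum_{i=1}^q\big(x_i+c_i-x_{i-1}-u_{i-1}\big)^2+4\sum_{i=0}^q(c_i-d_i)^2,
\]
so that $p$ can be taken to be an absolute constant. By Lemma~\ref{lem:embed}, $F-F_*$ is a nonnegative polynomial near $M=\one$ and vanishes at that point.

The kernel of its Hessian at $\one$ consists of the directions with $\dot\pi=0$ in which all the expressions squared in $H$ have zero derivative. These conditions are $\dot c_i=\dot d_i=0$ and $\dot u_i=-\dot x_i$ for all $i$, and $\dot x_i=0$ for $i\ge1$. The kernel is thus one-dimensional.

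All terms of $H+Z$ other than $4p(x_q-c_q)^2$ vanish exactly on the curve
\[
\pi=0,\quad c_i=d_i=1,\quad u_i=1/x_i,\quad x_0=1+t,\quad x_i-1=(x_{i-1}-1)^2/x_{i-1}.
\]
Along it, $F-F_*\sim4p\,t^{2^{q+1}}$ as $t\to0$. In particular, the zero at $\one$ is isolated.

By the analytic splitting lemma \cite[Section~11]{AGV}, there are local coordinates $(y,z)\in\R\times\R^{n-1}$ centered at $\one$ in which $F-F_*$ is $\|z\|^2$ plus an analytic function of $y$. That function has an isolated minimum at $0$. After a change of the coordinate $y$, we get
\[
F-F_*=y^r+\|z\|^2
\]
for some even $r$. The curve above has nonzero velocity and satisfies $z=O(t^2)$, so $|y|$ is of order $|t|$ along it. Hence $r\ge2^{q+1}\ge4$.

\textbf{Step 2.} From here on, $c$ and $C$ may depend on $\Sigma$ and on the network. Fix $\Theta_*$ with $M(\Theta_*)=\one$, and assume that $\|\Theta_0-\Theta_*\|<1$. By Theorem~\ref{thm:main}(iii) and \eqref{eq:key}, we have $\Delta_j\ge c\|\nabla F(M_j)\|^2$, uniformly in $\Theta_0$. For a small $\bar e>0$, consider the open subset
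\[
\mathcal V:=\{y>0,\ \ F-F_*<\min\{4y^r,\bar e\}\}
\]
of the coordinate neighborhood. Varying the output bias shows that $M_0\in\mathcal V$ for a nonempty open set of such $\Theta_0$.

We show that $M_j\in\mathcal V$ implies $M_{j+1}\in\mathcal V$. Let $(y_j,z_j)$ be the coordinates of $M_j$, and let $e_j:=F(M_j)-F_*$. By \eqref{eq:arc}, the output path cannot leave the compact set $\{y^r+\|z\|^2\le\bar e\}$, and
\[
|y_{j+1}-y_j|\le C\sqrt{\Delta_j}\le C\sqrt{e_j}\le Cy_j^{r/2}.
\]
So $y_{j+1}/y_j$ is as close to $1$ as we wish if $\bar e$ is small. If $\|z_j\|^2\le y_j^r$, then $e_{j+1}\le e_j\le2y_j^r$. Otherwise $\|\nabla F(M_j)\|^2\ge c\|z_j\|^2\ge ce_j/2$, and then $e_{j+1}\le(1-c')e_j\le4(1-c')y_j^r$ for a constant $c'\in(0,1)$. In both cases $e_{j+1}<4y_{j+1}^r$ if $\bar e$ is small enough.

\textbf{Step 3.} Let $M_0\in\mathcal V$, and consider an index $j$ with $y_j\le y_0/2$. Let $i<j$ be the last index with $y_i\ge2y_j$. Then $y_i\le2y_{i+1}\le4y_j$, and
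\[
y_j\le y_i-y_j\le C\sum_{l=i}^{j-1}\sqrt{\Delta_l}\le C\sqrt{j\,e_i}\le C\sqrt j\;y_j^{r/2}.
\]
It follows that $y_j\ge c(j+1)^{-1/(r-2)}$ for all $j$, with a constant that now also depends on $\Theta_0$. By \eqref{eq:key},
\[
G_j\ge\|\nabla F(M_j)\|\ge c\,y_j^{r-1}\ge c\,(j+1)^{-1-1/(r-2)}.
\]
Since $r-2\ge2^q$ and $n=4(q+1)p$, the proof is complete.
\end{proof}

\end{document}
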